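# Powell's Convergence Theorem Fails for the Unmodified Symmetric Rank One Method, and What Replaces It

Claude

*Autonomous unpublished manuscript*

## Abstract

Powell proved that the BFGS method with a Wolfe line search minimizes every $C^2$ convex function with bounded level sets. We show that this is false for the symmetric rank one (SR1) method when no update is skipped. For any standard pair of strong Wolfe constants, we construct a $C^\infty$ strictly convex function of two variables with bounded level sets, and admissible steps, for which all the SR1 matrices are positive definite and the iterates converge to a nonstationary point. The same happens for a strongly convex function with Lipschitz gradient. In a variant every step is the unit step, so backtracking and trust region versions without skipping fail as well.

We then consider strongly convex $C^2$ functions, and a strong Wolfe line search that tries the unit step first and reverses uphill directions. Here the SR1 method converges whenever it is well defined. If the Hessian is also Lipschitz continuous, convergence is $n$-step q-superlinear and $(n+2)$-step q-quadratic, with r-order at least $1+(1+o(1))(\ln n)/n$. These rates require no positive definiteness or boundedness of the matrices, no lower bound on the denominators, and no linear independence of the steps.

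## 1. Introduction

We study secant methods for the problem

$$\min_{x\in R^n} f(x). \tag{1.1}$$

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A secant method computes $s_k$ from a symmetric approximation $B_k$ to the Hessian, and then chooses $B_{k+1}$ so that $B_{k+1}s_k=y_k$. The only symmetric correction of rank one that does this is the SR1 update,

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)(y_k-B_ks_k)^T}{s_k^T(y_k-B_ks_k)}. \tag{1.2}$$

Its main competitor, the BFGS update, has a satisfactory global theory. Powell [1976] proved that with a Wolfe line search, $f(x_k)$ tends to the least value of $f$ whenever $f$ is convex and $C^2$ with bounded level sets. If the Hessian is positive definite and Lipschitz continuous at the solution, and unit steps are tried first, convergence is q-superlinear. The BFGS method also converges on every strongly convex function with Lipschitz gradient; see Byrd and Nocedal [1989] and Jin, Jiang, and Mokhtari [2024]. Byrd, Nocedal, and Yuan [1987] extended Powell's theorem to the restricted Broyden class except for the DFP update, for which Liu, Wang, Wen, Yuan, and Zhang [2026] recently gave a counterexample.

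Results for the SR1 with inexact line searches or trust regions depend on hypotheses about the sequence being generated. Conn, Gould, and Toint [1991] proved that $B_k$ tends to the Hessian if the iterates converge, the steps are uniformly linearly independent, and the denominators in (1.2) are not too small. Khalfan, Byrd, and Schnabel [1990] replaced linear independence by boundedness and positive definiteness of $B_k$. They obtained $(n+1)$-step q-superlinear and $2n$-step q-quadratic convergence, and noted that the best r-order their technique gives is about $e^{1/(en)}$. Byrd, Khalfan, and Schnabel [1996] removed positive definiteness for a trust region method. More recent rates, such as those of Ye, Lin, Zhang, and Chang [2021] and Wang, Fadili, and Ochs [2024], concern methods that are corrected or regularized so that the matrix dominates the Hessian.

Khalfan, Byrd, and Schnabel point out that the SR1 has no counterpart of Powell's theorem. Our purpose is to determine how much of that theorem is true for the SR1. Section 2 states the algorithm. Section 3 shows that it can converge to a nonstationary point if the Hessian is allowed either to be singular or to be discontinuous along a single line. This is not caused by indefiniteness, since all the matrices are positive definite. Section 4 shows that with a continuous positive definite Hessian every well defined run converges. With a Lipschitz Hessian it does so faster than the bounds of Khalfan, Byrd, and Schnabel for $n\ge2$, without their hypotheses on the matrices, although not always one-step q-superlinearly. Section 5 lists some remaining questions.

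## 2. The Algorithm

Fix $0<c_1<1/2$ and $c_1<c_2<1$. A step $s$ from $x_k$ is *acceptable* if $g_k^Ts<0$ and the strong Wolfe conditions hold:

$$f(x_k+s)\le f(x_k)+c_1g_k^Ts,\qquad |\nabla f(x_k+s)^Ts|\le c_2|g_k^Ts|. \tag{2.1}$$

**Algorithm 2.1** SR1 method (Line Search)

- **Step 0** Choose $x_0$ and a nonsingular symmetric matrix $B_0$. Set $k=0$.
- **Step 1** If $g_k=0$, stop. Otherwise set $p_k=-B_k^{-1}g_k$.
- **Step 2** If $p_k$ is acceptable, set $t_k=1$. Otherwise choose any real $t_k$ for which $t_kp_k$ is acceptable.
- **Step 3** Set $x_{k+1}=x_k+t_kp_k$. Compute $B_{k+1}$ from (1.2), with $B_{k+1}=B_k$ if $y_k=B_ks_k$. Increase $k$ by one and go to Step 1.

If $p_k$ points uphill, then $t_k<0$. This treatment of indefiniteness is studied experimentally by Shea and Schmidt [2024]. It plays no part in Section 3.

A *run* is an infinite sequence generated by Algorithm 2.1. Thus in a run $B_k$ is nonsingular, $g_k^Tp_k\ne0$, and (1.2) never calls for division by zero. We denote the two line search ratios by

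$$A_k=\frac{f(x_{k+1})-f(x_k)}{g_k^Ts_k},\qquad \rho_k=\frac{g_{k+1}^Ts_k}{g_k^Ts_k},$$

so that (2.1) reads $A_k\ge c_1$ and $|\rho_k|\le c_2$.

Implementations often skip the update unless

$$|s_k^T(y_k-B_ks_k)|\ge r\|s_k\|\,\|y_k-B_ks_k\| \tag{2.2}$$

for a small $r>0$. The corresponding test when $B_k^{-1}$ is updated is

$$|y_k^T(s_k-B_k^{-1}y_k)|\ge r\|y_k\|\,\|s_k-B_k^{-1}y_k\|. \tag{2.3}$$

Algorithm 2.1 uses neither test. Norms are Euclidean, and $a\asymp b$ means that $a/b$ lies between positive constants.

## 3. Failure of the SR1 on Convex Functions

As in other counterexamples for secant methods, such as those of Dai [2002] and Liu et al. [2026], we prescribe the iterates first and fit a function afterwards. Write $x=(\xi,\eta)$. The gradients will have the form $g_k=(\gamma_k,1)^T$, as they would for a function $\eta+\psi(\xi)$.

The idea is that changes in the curvature of $\psi$ lead the update to assign curvature to $\eta$. Two nearly exact steps in succession, the second crossing a steep part of $\psi'$, increase this false curvature by a large factor. We show that the iteration can leave the steep part, consistently with convexity, while keeping much of the increase. Repeating this makes the steps summable.

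We first reduce the update to a scalar recurrence. Put $a(w)=(1,-w)^T$ and $\mathbf e=(0,1)^T$, and consider matrices of the form

$$B_k^{-1}=h_k^{-1}a(w_{k-1})a(w_{k-1})^T+P_k\,\mathbf e\mathbf e^T,\qquad h_k,P_k>0. \tag{3.1}$$

They are positive definite, and the $(2,2)$ entry of $B_k$ is $1/P_k$. When $w_{k-1}\ne\gamma_k$, define

$$E_k=w_{k-1}-\gamma_k,\qquad W_k=P_kh_k/E_k,\qquad w_k=w_{k-1}+W_k .$$

**Lemma 3.1** If (3.1) holds and $g_k=(\gamma_k,1)^T$, then $p_k=(E_k/h_k)a(w_k)$. Suppose that a step along $p_k$ gives $g_{k+1}=(\gamma_{k+1},1)^T$, and that the numbers

$$h_{k+1}=\frac{\gamma_{k+1}-\gamma_k}{\xi_{k+1}-\xi_k},\qquad P_{k+1}=P_k+\frac{W_k^2}{h_k-h_{k+1}} \tag{3.2}$$

are finite and positive. Then (1.2) is defined, and (3.1) holds for $k+1$. If $t_k=1$, then

$$P_{k+1}=P_k\frac{w_k-\gamma_{k+1}}{w_{k-1}-\gamma_{k+1}},\qquad W_{k+1}=W_k\frac{\gamma_{k+1}-\gamma_k}{w_{k-1}-\gamma_{k+1}}. \tag{3.3}$$

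**Proof.** The formula for $p_k$ follows by multiplication. Let $K$ be the right side of (3.1) with index $k+1$. Then $Ky_k=s_k$, and comparison of entries gives

$$K-B_k^{-1}=\left(h_{k+1}^{-1}-h_k^{-1}\right)a(w_k^*)a(w_k^*)^T,\qquad w_k^*=w_k+\frac{W_kh_{k+1}}{h_k-h_{k+1}}. \tag{3.4}$$

Hence $K^{-1}-B_k$ is symmetric, has rank one, and maps $s_k$ to $y_k-B_ks_k\neq0$. It is therefore the correction in (1.2). If $t_k=1$, then $h_{k+1}=h_k(\gamma_{k+1}-\gamma_k)/E_k$, and substitution gives (3.3). $\square$

Thus a unit step keeps $P_{k+1}$ positive exactly when $\gamma_{k+1}$ is outside the closed interval between $w_{k-1}$ and $w_k$. We call $(\xi_k,\gamma_k)$ the $k$th *node*. For the function $\eta+\psi(\xi)$,

$$\rho_k=\frac{\gamma_{k+1}-w_k}{\gamma_k-w_k},\qquad A_k=\frac{\bar\gamma_k-w_k}{\gamma_k-w_k}, \tag{3.5}$$

where $\bar\gamma_k$ is the mean of $\psi'$ between $\xi_k$ and $\xi_{k+1}$.

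The recurrence and these ratios are invariant under translations and positive scalings of the $\xi$ and $\gamma$ axes, with $w$ transformed like $\gamma$. Call the $k$th state *standard*, with scales $(L,G)$, if $E_k=W_k=G>0$ and $h_k=G/L$. All standard states are equivalent under these transformations.

A *cycle* is a finite sequence of steps as in Lemma 3.1 with the following properties. It leads from the standard state with $\xi_0=\gamma_0=0$ and scales $(1,1)$ to a standard state with some scales $(L,G)$. Its nodes are distinct and lie on a strictly increasing graph. The first node is the leftmost and the last is the rightmost. In the next lemma, $\psi'$ is the polygon through the nodes.

**Lemma 3.2** For each of the properties (a) and (b) below, there is a family of cycles with that property, depending continuously on a parameter in a compact interval, such that $G\le1/2$ throughout, $L$ takes every value in $[1/4,1]$, and $L=G$ for some member.

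(a) For the given $c_1,c_2$, every step has $A_k>c_1$ and $|\rho_k|<c_2$. Either $t_k=1$, or $t_k>1$ and the slope ratio at $x_k+p_k$ exceeds $c_2$.

(b) Every step has $t_k=1$, $A_k>1/8$ and $|\rho_k|<1$.

**Proof.** We use small parameters $\epsilon,\omega>0$. Initially $w_{-1}=1$ and $w_0=2$. Take two unit steps, with $\gamma_1=2+\epsilon$ and $\gamma_2=\epsilon/2$. With $\ell=\epsilon/(2+\epsilon)$, Lemma 3.1 gives

$$\xi_1=1,\quad \xi_2=1-\ell,\quad w_1=\frac{\epsilon}{1+\epsilon},\quad w_2=\frac{8+10\epsilon}{(1+\epsilon)(4-\epsilon)}.$$

Both $P_1$ and $P_2$ are positive, since $\gamma_1>w_0$ and $\gamma_2<w_1$. Now magnify the $\xi$ axis by setting $\hat\xi=(\xi-1)/\ell$, $\hat h=\ell h$ and $\hat P=P/\ell$. As $\epsilon\to0$, nodes 1 and 2 tend to $(0,2)$ and $(-1,0)$, and

$$w_1\to0,\quad w_2\to2,\quad \hat h_2\to2,\quad \hat P_2\to0,\quad \rho_0\to0,\quad\rho_1\to0 .$$

*Continuation for (a).* Fix a small $\delta>0$. Choose the next step so that $\hat\xi_3=-\delta/2$ and $\gamma_3=2(1-\delta)$. By (3.2), as $\epsilon\to0$,

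$$\hat h_3\to\frac{4(1-\delta)}{2-\delta},\quad \hat P_3\to\frac{2(2-\delta)}{\delta},\quad E_3\to2\delta,\quad W_3\to\frac{4(1-\delta)}{\delta^2}.$$

Then take $\gamma_4=w_3-\delta(w_3-\gamma_3)$, and place $\hat\xi_4$ so that $\hat h_4=\omega^2$. For small $\epsilon$ and $\omega$, the nodes occur in the order $0,2,3,1,4$ in both coordinates. Set $m=4$.

*Continuation for (b).* Take unit steps with $\gamma_3=\gamma_2+\frac23E_2$, and with $\gamma_4,\dots,\gamma_8$ as in Table 1. The table gives the limits obtained from Lemma 3.1, starting from $\hat h_3\to4/3$ and $W_3=2W_2$. Decimals are rounded.

Table 1: Limits as $\epsilon\to0$ in Case (b)

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\hat\xi_k$ | 0 | −1 | −1 | 1/2 | −1/10 | −1/16 | 0.493 | 35.47 |
| $\gamma_k$ | 2 | 0 | 0 | 10 | 2/5 | 49/50 | 5 | 100 |
| $w_k$ | 0 | 2 | 6 | 1 | 67/7 | 1807/7 | 476.73 | 608.04 |

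We have $\xi_2<\xi_3$ and $\gamma_2<\gamma_3<w_1$ exactly. The table then shows that, for small $\epsilon$, each $\gamma_{k+1}$ is outside the interval between $w_{k-1}$ and $w_k$. It also shows that the nodes occur in the order $0,2,3,5,6,1,7,4,8$ in both coordinates. Take one more unit step, with $\hat h_9=\omega^2$, and set $m=9$.

*The last step.* In both cases node $m$ is the rightmost so far, $\hat h_m=\omega^2$, and $E_m$ and $\hat P_m$ have positive limits as $\epsilon,\omega\to0$. Hence $W_m\asymp\omega^2$. Take a unit step with

$$\gamma_{m+1}=w_m-G,\qquad G=\sqrt{W_m(E_m+W_m)} .$$

Then $\gamma_m<\gamma_{m+1}<w_{m-1}$, and (3.3) gives $E_{m+1}=W_{m+1}=G$. This completes a cycle. Since $\hat h_{m+1}/\omega^2\to1$, its scales satisfy

$$G\asymp\omega,\qquad L=\ell G/\hat h_{m+1}\asymp\epsilon/\omega . \tag{3.6}$$

*The ratios.* Let $\epsilon,\omega\to0$ in (3.5). In both cases $A_0\to1$, $A_m\to1/2$ and $\rho_m\to0$.

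In case (a), put $\lambda=\lim W_3/(E_3+W_3)$, which tends to 1 as $\delta\to0$. Then $\rho_2,\rho_3\to\delta$, and

$$A_1\to\tfrac12-\tfrac\delta4,\qquad A_2\to\tfrac12(1+\delta),\qquad A_3\to\tfrac12(\lambda+\delta).$$

At $k=2$ the unit step changes $\hat\xi$ by $o(1)$, so its slope ratio tends to 1. At $k=3$ it ends at $\hat\xi\to\delta/(2-2\delta)$, where $\psi'\to2$, so its slope ratio tends to $\lambda$. Both unit steps are shorter than the steps taken. Thus (a) holds if first $\delta$, and then $\epsilon$ and $\omega$, are small enough.

In case (b), the trapezoidal rule gives the limits $0.1495$, $0.769$ and $0.240$ for $A_1$, $A_3$ and $A_4$. Also $\rho_3\to-2/3$ and $\rho_4\to-1/15$. For $k=2,5,6,7,8$ and small parameters we have $3/4<\rho_k<1$, and $A_k\ge\rho_k$ by monotonicity. Thus (b) holds.

Finally, fix a small $\epsilon$ and let $\omega$ range over $[\epsilon^2,\epsilon^{1/3}]$. By (3.6), $G<1/4$ throughout, $L>1$ at the left end, and $L<G$ at the right end. The intermediate value theorem completes the proof. $\square$

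We now join infinitely many cycles. Let $\mathcal S$ be the class of $C^\infty$ strictly convex functions on $R^2$ with bounded level sets. Let $\mathcal L$ be the class of strongly convex functions on $R^2$ with Lipschitz continuous gradient.

**Theorem 3.1** Let $\mathcal F$ be either $\mathcal S$ or $\mathcal L$.

(a) For any $0<c_1<1/2$ and $c_1<c_2<1$, there are $f\in\mathcal F$ and a run of Algorithm 2.1 in which every $B_k$ is positive definite and $x_k$ converges to a point where $\nabla f\ne0$.

(b) For $c_1=1/8$ and some $c_2<1$, this can be achieved with $t_k=1$ for all $k$.

In each case $f$ is $C^\infty$ with positive definite Hessian outside one line. For any given $r<1$, the run can be chosen to satisfy (2.3) at every iteration.

**Proof.** Concatenate cycles from the appropriate family in Lemma 3.2, transforming each so that it starts where its predecessor ended. Let $(L_j,G_j)$ be the scales at the start of cycle $j$, so that $G_j\le2^{-j}$. For $\mathcal L$, arrange that $L_j=G_j$. For $\mathcal S$, arrange that $L_j=(j+1)^{-2}$.

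By compactness of the family, adjacent nodes of cycle $j$ differ by $\asymp L_j$ in $\xi$ and by $\asymp G_j$ in $\gamma$. Moreover $L_{j+1}\asymp L_j$ and $G_{j+1}\asymp G_j$, and the inequalities of Lemma 3.2 hold with a uniform margin. The nodes converge, and we translate their limit to $(0,0)$. For $k$ in cycle $j$ we then have $w_k=O(G_j)$, and we define

$$\eta_k=\sum_{i\ge k}w_i(\xi_{i+1}-\xi_i)=O(G_jL_j).$$

The points $x_k=(\xi_k,\eta_k)$ tend to 0 and have the steps required by Lemma 3.1.

Next we smooth the polygon through the nodes. Let $\chi$ be a smooth nondecreasing function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. By letting it rise slowly on a logarithmic scale, we can make $\sup u\chi'(u)$ as small as we wish. Suppose that the slope changes from $h_-$ to $h_+$ at a node of cycle $j$. On $[\xi_k,\xi_k+dL_j]$, where $d>0$ is small, replace the polygon by

$$\gamma_k+(\xi-\xi_k)\left[h_-+(h_+-h_-)\,\chi\!\left(\frac{\xi-\xi_k}{dL_j}\right)\right].$$

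Since $h_-\asymp h_+$, one choice of $\chi$ keeps the derivative above $\frac12\min(h_-,h_+)$ at all nodes. Extend the result linearly to the left of $\xi_0$, and then to an odd function $\psi'$ on $R$. On cycle $j$,

$$\psi''\asymp G_j/L_j,\qquad \psi^{(i)}=O(G_jL_j^{1-i})\quad(i\ge1), \tag{3.7}$$

and $\psi'$ differs from the polygon by $O(dG_j)$. For small $d$ the inequalities of Lemma 3.2 therefore persist, with a uniform margin.

It remains to add curvature in $\eta$. Placing a bump of width $\asymp L_j$ at each node gives a compactly supported function $c$ with $c(\xi_k)=\eta_k$, with $c=0$ on $[0,\infty)$, and with $c^{(i)}=O(G_jL_j^{1-i})$ on cycle $j$ for $i\ge0$. In particular $|c''|+(c')^2=O(\psi'')$. Define

$$f(\xi,\eta)=\eta+\psi(\xi)+\mu\left[\tfrac12\eta^2+\phi(\eta)\left(\tfrac12c(\xi)^2-\eta\,c(\xi)\right)\right].$$

Here $\phi$ is a smooth compactly supported cutoff, equal to 1 on an open interval containing all the $\eta_k$. We take it wide enough that $\mu/2\le f_{\eta\eta}\le2\mu$. For $\xi\neq0$,

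$$f_{\xi\xi}=(1+O(\mu))\psi'',\qquad f_{\xi\eta}^2=O(\mu^2)\psi'' .$$

For small $\mu>0$, the Hessian thus lies between positive multiples of $\mathrm{diag}(\psi'',\mu)$.

If $L_j=G_j$, then $f$ is $C^1$ and $\psi''\asymp1$, so $f\in\mathcal L$. If $L_j=(j+1)^{-2}$, all derivatives of $\psi$ and $c$ tend to zero as $\xi\to0$, so $f$ is $C^\infty$. It is coercive, its Hessian is positive definite for $\xi\neq0$, and $f_{\eta\eta}>0$ everywhere. Hence $f\in\mathcal S$.

Where $\phi=1$, the term multiplied by $\mu$ is $\frac12(\eta-c(\xi))^2$, which vanishes with its gradient at every $x_k$. So $g_k=(\gamma_k,1)^T$, and $A_k$ and $\rho_k$ are unchanged. At a rejected point $x_k+p_k$, which lies between $x_k$ and $x_{k+1}$, the added term changes the derivative along $a(w_k)$ by $O(\mu G_j^2L_j)$. Since $|\gamma_k-w_k|\asymp G_j$, that point remains unacceptable for small $\mu$. We have therefore constructed a run, and $g_k\to(0,1)^T$. In case (b), compactness gives $\sup|\rho_k|<1$.

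Finally, $y_k$ is parallel to $(1,0)^T$. By (3.4), $s_k-B_k^{-1}y_k$ is parallel to $a(w_k^*)$, where $w_k^*=O(G_j)$. Starting the run at a late enough cycle gives (2.3). $\square$

**Corollary 3.1** The SR1 method without skipping can converge to a nonstationary point of a function in $\mathcal S$, and of a function in $\mathcal L$, under either of the following strategies.

(i) Backtracking from the unit step, with sufficient decrease constant at most $1/8$.

(ii) A trust region strategy with a large enough initial radius, which uses $p_k$ when $B_k$ is positive definite and $p_k$ is in the region, and which accepts a step without reducing the radius when it achieves at least $1/4$ of the predicted decrease.

The treatment of indefinite matrices is irrelevant, and one may take $B_0=I$.

**Proof.** In Theorem 3.1(b) the steps are bounded, and the ratio of actual to predicted decrease is $2A_k>1/4$. Both strategies therefore reproduce that run. A linear change of variables makes $B_0=I$, and preserves the update, the ratios and both function classes. $\square$

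This covers both algorithms of Khalfan, Byrd, and Schnabel [1990], provided that positive definite matrices are not perturbed and no update is skipped. By Theorem 3.1, the test (2.3) does not prevent failure. The test (2.2) is eventually violated, because on unit steps $y_k-B_ks_k=g_{k+1}$ becomes orthogonal to $s_k$. Our examples say nothing about methods that use (2.2).

## 4. Convergence Rate of the SR1 Without Conditions on the Matrices

The examples above need large relative changes of curvature over arbitrarily short distances. We now exclude this. The auxiliary symbols of Section 3 are reused with new meanings.

The proof follows the trace and determinant pattern of Powell [1976], with two changes. The trace argument is applied to $B_k^{-1}$ with its component along the search direction removed. The determinants are taken after an imaginary shift, so that they never vanish, and they are combined so that the SR1 denominator cancels.

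**Assumptions**

**4.1** The function $f$ is $C^2$ near a compact convex set $D$, its Hessian is positive definite on $D$, and $x_k\in D$ for all large $k$.

**4.2** At the limit $x_*$ of the iterates, $\|\nabla^2f(x)-\nabla^2f(x_*)\|=O(\|x-x_*\|)$.

Assumption 4.1 holds for every run if $f$ is strongly convex and $C^2$. It also holds for any $C^2$ function if the run converges to a minimizer with positive definite Hessian.

In the four lemmas below we fix a run satisfying Assumption 4.1 and take $k$ large. The letter $C$ denotes constants that may depend on $f$, $n$, $c_1$, $c_2$ and the run, but not on $k$ or on the parameters $H$ and $\epsilon$ introduced later. We omit the index $k$ and write $+$ for $k+1$. Put

$$u=\frac{s}{\sqrt{s^Ty}},\quad v=\frac{y}{\sqrt{s^Ty}},\quad q=\frac{g_+}{\sqrt{s^Ty}},\quad b=u^TBu,\quad \nu=1-\frac1b .$$

Then $\|u\|\asymp\|v\|\asymp1$, and $Bs=-tg$ gives

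$$u^Tv=1,\qquad t=b(1-\rho),\qquad tq=tv-Bu,\qquad u^Tq=-\frac{\rho}{1-\rho}. \tag{4.1}$$

**Lemma 4.1** We have $s_k\to0$ and $\nu\ne0$. The numbers $\lambda=\rho/\nu$ and $\theta=1-\rho\lambda$ satisfy $|\lambda|\le C$ and $\theta\asymp1$. If $t\ne1$, then $\max(1,|b|)\le C|1-b|$.

**Proof.** Since $\|s\|^2\le Cs^Ty\le C|g^Ts|\le C(f(x)-f(x_+))$, the steps tend to zero. Let $c_3=\frac12\min(c_2,1-2c_1)$, and fix $c_4\in(c_2^2,c_2)$.

Suppose that $-c_3\le\nu\le c_4$. By (4.1), $t$ is positive and bounded away from zero, so $p$ is downhill and $\|p\|=o(1)$. By uniform continuity of the Hessian, for $0\le\tau\le1$,

$$p^T\nabla^2f(x+\tau p)p=(1+o(1))\,s^Ty/t^2=-(1+o(1))(1-\nu)\,g^Tp .$$

The unit step therefore has slope ratio $\nu+o(1)$ and decrease ratio $(1+\nu)/2+o(1)$. It is acceptable, so $t=1$.

Thus $t\ne1$ implies $\nu<-c_3$ or $\nu>c_4$. In that case $\lambda$ is bounded and $\theta\ge1-c_2^2/c_4>0$, and the last assertion follows from $1-b=-b\nu$.

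If $t=1$, then $\nu=\rho$. Also $y-Bs=g_+\ne0$, so the denominator $(1-b)s^Ty$ is nonzero. Hence $\nu\ne0$, $\lambda=1$ and $\theta=1-\rho$. $\square$

Now define

$$Z=B^{-1}-(1-\nu)uu^T=B^{-1}-\frac{B^{-1}gg^TB^{-1}}{g^TB^{-1}g},\qquad z=Zv,\qquad \zeta=v^Tz .$$

Matrices of this form occur in the theory of exact line searches; see Powell [1972]. Note that $Zg=0$. For any symmetric $X$ with $Xg=0$, let

$$\hat X=X+\frac{(1-\rho)^2}{\theta}uu^T,\qquad T_k(X)=\hat X-\frac{\hat Xqq^T\hat X}{q^T\hat Xq}.$$

Since $Xq=Xv$, (4.1) gives

$$\hat Xq=Xv-\frac{\rho(1-\rho)}{\theta}u,\qquad q^T\hat Xq=v^TXv+\frac{\rho^2}{\theta}. \tag{4.2}$$

**Lemma 4.2** The step $s_+$ is parallel to $d=z-(\rho+(1-\lambda)\zeta)u$. Moreover $q^T\hat Zq\ne0$ and $Z_+=T_k(Z)$.

**Proof.** Put $w=B^{-1}v-u=z-\nu u$ and $\delta=w^Tv=\zeta-\nu$. Then $\det B_+=\delta\det B/(1-b)$, so $\delta\neq0$, and $B_+^{-1}=B^{-1}-ww^T/\delta$. Let $J=\theta\zeta+\rho^2=\theta\delta+\nu$. From (4.1),

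$$B_+^{-1}q=-\frac{\nu}{(1-\rho)\delta}\,d,\qquad q^Td=\frac{J}{1-\rho}.$$

This proves the first assertion. Since $g_+^Tp_+\ne0$, it also gives $q^T\hat Zq=J/\theta\ne0$. Furthermore,

$$Z_+=Z+(1-\nu)uu^T-\frac{ww^T}{\delta}+\frac{\nu\,dd^T}{\delta J}.$$

Substitute $w=z-\nu u$ and $d=z-(\nu+(1-\lambda)\delta)u$, and use $\rho=\lambda\nu$. The result is

$$Z_+=Z+\frac{(1-\rho)^2\zeta\,uu^T+\rho(1-\rho)(zu^T+uz^T)-\theta zz^T}{J}.$$

By (4.2), this is $T_k(Z)$. $\square$

The SR1 denominator has disappeared from this recurrence. We use it to bound $z_k$ on average, even though $Z_k$ may be indefinite.

**Lemma 4.3** The numbers $a_k=1+\|z_k\|$ satisfy $\prod_{k<N}a_k\le C^N$.

**Proof.** Let $h=\hat Zq$ and $\pi=q^Th$. In the decomposition $R^n=\mathrm{span}(g)\oplus u^\perp$, passing from $Z$ to $\hat Z$ changes a zero diagonal block into a positive one. In the decomposition $\mathrm{span}(q)\oplus h^\perp$, passing from $\hat Z$ to $Z_+$ changes the block $\pi$ into zero. So the number of negative eigenvalues never increases, and it decreases whenever $\pi<0$. Hence $\pi_k>0$ for all $k\ge k_1$, for some $k_1$.

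Let $Y_{k_1}$ be the positive semidefinite part of $Z_{k_1}$, and let $Y_{k+1}=T_k(Y_k)$. Write $h'=\hat Yq$ and $\pi'=q^Th'$. If $q^T\hat Xq>0$, then

$$x^TT_k(X)x=\min_\tau\,(x+\tau q)^T\hat X(x+\tau q).$$

Induction therefore gives $Y\succeq0$, $Y\succeq Z$, $Yg=0$ and $\pi'\ge\pi>0$. By (4.2), $\pi'\le C(1+\|h'\|)$. Consequently

$$0\le\mathrm{tr}\,Y_+\le\mathrm{tr}\,Y+C-\|h'\|^2/\pi'\le\mathrm{tr}\,Y+C-\|h'\|/C,$$

and so $\sum_{k_1\le k<N}\|h_k'\|=O(N)$.

To transfer this bound to $z$, put $\tilde v=v_+-(h'^Tv_+/\pi')q$. Then

$$v_+^TY_+v_+=\tilde v^T\hat Y\tilde v\ge\tilde v^T\hat Z\tilde v=v_+^TZ_+v_++(h^T\tilde v)^2/\pi .$$

By (4.2), $v_+^T(Y_+-Z_+)v_+=\pi'_+-\pi_+<\pi'_+$. It follows that

$$|h^Tv_+|\le\sqrt{\pi'\pi'_+}+|h'^Tv_+|\le C(1+\|h'\|+\|h'_+\|).$$

The vectors $z$, $h$ and $d$ differ by $O(1+|\zeta|)$, and $|\zeta|\le C+\pi'$. Since $d$ is parallel to $u_+$, we have $\|d\|=\|u_+\|\,|d^Tv_+|$. Hence $a_k\le C(1+\|h'_k\|+\|h'_{k+1}\|)$. Thus $\sum_{k<N}a_k=O(N)$, and the inequality of the arithmetic and geometric means gives the result. $\square$

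Let $H$ be symmetric with $\|H\|\le\max_D\|\nabla^2f\|$, and let $0<\epsilon\le1$. With $i=\sqrt{-1}$, and with adj denoting the adjugate, define

$$Q_k=\|\mathrm{adj}(B_k+iI)\,g_k\|,\qquad \Phi_k(H,\epsilon)=\frac{|\det(B_k-H+i\epsilon I)|}{|\det(B_k+iI)|}.$$

Clearly $\Phi_k$ increases with $\epsilon$. For real symmetric $X$ we have $\|(X+i\epsilon I)^{-1}\|\le1/\epsilon$, and so

$$\Phi_k(H',\epsilon)\le2^n\Phi_k(H,\epsilon)\quad\text{if }\|H'-H\|\le\epsilon. \tag{4.3}$$

For the same reason $|\det(B_k+iI)|\asymp|\det(B_k-H+iI)|$. Hence $\Phi_k\asymp\prod_l|\mu_l+i\epsilon|/|\mu_l+i|$, where the $\mu_l$ are the eigenvalues of $B_k-H$. Each factor is in $[\epsilon,1]$, and $Q_k\ge\|g_k\|$. Therefore

$$\epsilon^n\|g_k\|^2\le CQ_k^2\,\Phi_k(H,\epsilon). \tag{4.4}$$

**Lemma 4.4** If $\|v_k-Hu_k\|\le\epsilon$, then $\Phi_{k+1}(H,\epsilon)\le C\epsilon$ and

$$Q_{k+1}^2\,\Phi_{k+1}(H,\epsilon)\le C\epsilon\,a_k^2\,Q_k^2\,\Phi_k(H,\epsilon). \tag{4.5}$$

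In addition,

$$Q_{k+1}/\|g_{k+1}\|\le Ca_k\,Q_k/\|g_k\|. \tag{4.6}$$

**Proof.** Since $B_+u=v$, the matrix $B_+-H$ has an eigenvalue of modulus at most $C\epsilon$. This gives the first bound.

Put $r=v-Bu$, so that $B_+=B+rr^T/(1-b)$. If $S$ is complex symmetric and $B-S$ is invertible, then $(B-S)^{-1}r=(B-S)^{-1}(v-Su)-u$. Hence

$$\frac{\det(B_+-S)}{\det(B-S)}=\frac{N(S)}{1-b},$$

where

$$N(S)=1-b+r^T(B-S)^{-1}r=\left((B-S)^{-1}r\right)^T(v-Su).$$

For $S=H-i\epsilon I$ we have $\|v-Su\|\le C\epsilon$, so $\|(B-S)^{-1}r\|\le C$ and $|N(S)|\le C\epsilon$.

For $S=-iI$, write $R=(B+iI)^{-1}$, $\alpha=\|Rr\|$ and $N_1=N(S)$. Then $0<\alpha\le C$, $|N_1|\le C\alpha$ and $\mathrm{Im}\,N_1=-\alpha^2$. Dividing the two determinant ratios gives

$$\Phi_+/\Phi\le C\epsilon/\alpha^2 . \tag{4.7}$$

Next let $M=N_1R-(Rr)(Rr)^T$ and $\beta=\|RBu\|$. Then $\|M\|\le C\alpha$ and $Mr=(1-b)Rr$. The Sherman–Morrison formula gives $\mathrm{adj}(B_++iI)=\det(B+iI)\,M/(1-b)$. By (4.1),

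$$\frac{Q_+}{Q}=\frac{\|M(tv-Bu)\|}{|1-b|\,\beta}. \tag{4.8}$$

Also $1=(v+iB^{-1}v)^TRBu$ and $B^{-1}v=z+u/b$, so

$$\min(1,|b|)\le Ca_k\beta . \tag{4.9}$$

We claim that

$$Q_+\le C\alpha\,a_kQ. \tag{4.10}$$

If $|b|>1/2$, use $tv-Bu=r-(1-\lambda)(1-b)v$. The numerator in (4.8) is then at most $C\alpha|1-b|$, and (4.9) applies. If $|b|\le1/2$, use $|t|\le2|b|$ and $(Rr)^TBu=(v+iu)^TRBu-b$. The numerator is then at most $C\alpha(|b|+\beta)$, and (4.9) applies again. This proves (4.10), which with (4.7) gives (4.5).

If $\|g_+\|\ge\|g\|/2$, then (4.6) follows from (4.10). Otherwise $\|y\|\ge\|g\|/2$, so $\|Bu\|\le C|t|$ and

$$\|tv-Bu\|=\|Bu\|\,\|g_+\|/\|g\|\le C|t|\,\|g_+\|/\|g\|.$$

For $t=1$ the left side is $\|r\|\ge\alpha$, and (4.10) gives (4.6). For $t\ne1$, Lemma 4.1 gives $|t|/|1-b|\le C\min(1,|b|)$, and (4.6) follows from (4.8) and (4.9). $\square$

Let $\tau_n>1$ be the positive root of $\tau^{n+1}=\tau^n+\frac12$.

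**Theorem 4.1** Consider any run of Algorithm 2.1 that satisfies Assumption 4.1. Then $x_k$ converges to a stationary point $x_*\in D$, and $e_k=\|x_k-x_*\|$ satisfies $e_k^{1/k}\to0$. If Assumption 4.2 also holds, then for every integer $p\ge n$,

$$e_{k+p}=o\!\left(e_k^{\,1+(p-n)/2}\right), \tag{4.11}$$

and for every $\tau\in(1,\tau_n)$ we have $e_k\le\exp(-\tau^k)$ for all large $k$.

**Proof.** Fix $\epsilon$ and let $H_k=\nabla^2f(x_k)$. Since $s_k\to0$, eventually $\|v_k-H_ku_k\|\le\epsilon$ and $\|H_{k+1}-H_k\|\le\epsilon$. By (4.3) and (4.5), each iteration then multiplies $Q_k^2\Phi_k(H_k,\epsilon)$ by at most $C\epsilon a_k^2$. Lemma 4.3 and (4.4) give

$$\limsup_{k\to\infty}\|g_k\|^{2/k}\le C\epsilon .$$

As $\epsilon$ is arbitrary, $\|g_k\|^{1/k}\to0$. Every limit point is stationary, and $D$ contains at most one stationary point. So $x_k\to x_*$, and $e_k\asymp\|g_k\|\asymp(f(x_k)-f(x_*))^{1/2}$.

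Now let $H=\nabla^2f(x_*)$ and $\epsilon_k=C_0(f(x_k)-f(x_*))^{1/2}$. This sequence is decreasing. Under Assumption 4.2, a large enough $C_0$ gives $\|v_k-Hu_k\|\le\epsilon_k\le1$ for all $k\ge k_2$, where $k_2$ is large enough for the lemmas to apply. Put $\Omega_k=Q_k^2\Phi_k(H,\epsilon_k)$. Apply (4.5) $p$ times with $\epsilon=\epsilon_k$, and then use (4.4) and Lemma 4.3. For fixed $p$ this gives

$$\epsilon_{k+p}^2\le C^k\,\epsilon_k^{\,p-n}\,\Omega_k . \tag{4.12}$$

We bound $\Omega_k$ in two ways. First, (4.6) gives $Q_k\le C^k\epsilon_k$, and $\Phi_k(H,\epsilon_k)\le\Phi_k(H,\epsilon_{k-1})\le C\epsilon_{k-1}$. Hence

$$\epsilon_{k+p}^2\le C^k\epsilon_{k-1}\,\epsilon_k^{\,2+p-n}.$$

By the first part of the theorem $C^k\epsilon_{k-1}\to0$, and (4.11) follows.

Second, (4.5) and the monotonicity of $\Phi$ give $\Omega_{k+1}\le C\epsilon_ka_k^2\Omega_k$. Taking $p=n$ in (4.12), we obtain

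$$\epsilon_{k+n}^2\le C^k\prod_{k_2\le j<k}\epsilon_j .$$

Let $\Sigma_k=-\sum_{k_2\le j<k}\ln\epsilon_j$. Since $\Sigma_k/k\to\infty$,

$$-\ln\epsilon_{k+n}=\Sigma_{k+n+1}-\Sigma_{k+n}\ge\left(\tfrac12-o(1)\right)\Sigma_k .$$

If $\tau<\sigma<\tau_n$, then $\sigma^{n+1}-\sigma^n<\frac12$, and induction gives $\Sigma_k\ge\sigma^k/C$ for large $k$. Hence $-\ln\epsilon_k\ge\sigma^k/C$, which proves the last assertion. $\square$

**Corollary 4.1** Let $f$ be strongly convex with a locally Lipschitz Hessian. From any $x_0$ and any nonsingular symmetric $B_0$, every run of Algorithm 2.1 converges to the minimizer $n$-step q-superlinearly, $(n+2)$-step q-quadratically, and with r-order at least $\tau_n$.

**Proof.** Let $D$ be the initial level set, and take $p=n$ and $p=n+2$ in (4.11). $\square$

We have $\tau_n>e^{1/(en)}$ for every $n\ge2$, and $\tau_n=1+(1+o(1))(\ln n)/n$. For $n=10$ the two orders are about $1.138$ and $1.037$. The comparison with Khalfan, Byrd, and Schnabel involves a change of line search, since they use backtracking.

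The last conclusion of Powell's theorem is one-step q-superlinear convergence. It cannot be added to Corollary 4.1, even when all matrices are positive definite and all steps are unit steps. The example uses the small denominator mechanism noted by Broyden, Dennis, and Moré [1973].

**Example 4.1** Fix $0<\rho\le\min(c_2,1/2)$ and put $\kappa=\rho/(1-\rho)$. Choose $q_j\in R^2$, with $\|q_0\|>0$ small, such that

$$\|q_{j+1}\|=\|q_j\|^2,\qquad q_{j+1}^Tq_j=-\|q_{j+1}\|^2/(\rho\kappa).$$

Let $X_j=\sum_{l\ge j}q_l$. Let $\phi$ be smooth, equal to 1 on $[\rho/2,2]$, and supported in $[\rho/4,4]$. Define

$$f(x)=\tfrac12\|x\|^2-\sum_j\phi\!\left(\|x\|/\|q_j\|\right)X_{j+1}^Tx .$$

The terms of the sum have disjoint supports. The $j$th has second derivatives $O(\|q_j\|)$ and third derivatives $O(1)$. So $\nabla^2f=I+O(\|q_0\|)$ is Lipschitz continuous, and $x_*=0$.

Suppose that $x_{2j}=X_j$ and $B_{2j}=I+\kappa q_jq_j^T/\|q_j\|^2$, as we may arrange for $j=0$. Then $g_{2j}=q_j$, and the unit step gives $x_{2j+1}=X_{j+1}+\rho q_j$, $g_{2j+1}=\rho q_j$ and $B_{2j+1}=I$. The next unit step reaches $X_{j+1}$. Its update has $y-Bs=q_{j+1}$ and denominator $\|q_{j+1}\|^2/\kappa$, which restores the form of $B_{2j+2}$.

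The slope ratios of these two steps are $\rho$ and $O(\|q_j\|^2)$. Their decrease ratios are $(1+\rho)/2$ and $1/2+O(\|q_0\|)$. Both steps are acceptable, and $e_{2j+1}/e_{2j}\to\rho>0$.

## 5. Conclusions and Future Research

Powell's theorem does not hold for the unmodified SR1 method. The method can converge to a nonstationary point of a smooth strictly convex function, or of a strongly convex function with Lipschitz gradient, while keeping its matrices positive definite and accepting every unit step. The BFGS method with a Wolfe line search converges on both classes.

On strongly convex $C^2$ functions, where the DFP method can fail, every well defined run of Algorithm 2.1 converges. With a Lipschitz Hessian the error decreases doubly exponentially, however large or indefinite the matrices become.

Three questions remain. We do not know whether the unit step example of Theorem 3.1(b) can be obtained with the customary value $c_2=0.9$; part (a) covers that value, but selects two step lengths in each cycle. Our proof of Theorem 4.1 uses the curvature condition and does not cover backtracking. Finally, we have not shown that $\tau_n$ is the exact worst case r-order.
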